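# Rapid Mixing Is Not Enough for Low-Degree Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-degree algorithm was recently shown to succeed under Ising models whose Glauber dynamics has a spectral gap under every pinning. A learner only sees the unpinned distribution, so one might expect the pinnings to be an artifact of the proof.

We show that they are not. For every $\varepsilon>0$, we construct a bounded-degree Ising model with a dimension-free log-Sobolev inequality under which a Boolean function of constant total influence is orthogonal to all polynomials of degree $n^{1-\varepsilon}$. Under this model, monotone functions require degree $n^{1-\varepsilon}$ in place of $\sqrt n$, and Friedgut's junta theorem fails. The model is a low-temperature gauge theory on a tree of tori. In contrast, we show that the eigenvalues need no pinnings: a log-Sobolev inequality alone places every Glauber eigenvalue within a constant factor of its value on the uniform cube, and the upper bound holds for every distribution of full support.

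## 1 Introduction

Under the uniform distribution, two ways of ordering functions coincide: by polynomial degree, and by how quickly the random walk forgets them. This is why the low-degree algorithm of Linial, Mansour and Nisan [LMN93], and its agnostic version [KKMS08], can learn any noise-stable function.

Kanade and Mossel [KM15] proposed extending this theory to distributions whose Glauber dynamics mixes rapidly, with slow eigenfunctions as features. Chandrasekaran, Gaitonde, Moitra and Vasilyan [CGMV26] then showed that polynomials themselves suffice for a wide range of Ising models. They also showed that the entire Glauber spectrum of these models resembles that of the cube.

Their central hypothesis is the *pinned Poincaré condition*: the spectral gap remains constant after conditioning on any values of any set of spins. It enters through the localization scheme of [CE22], which passes through these conditional distributions. The conclusions concern only the original distribution. This suggests the following question.

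> *If the Glauber dynamics of a sparse Ising model mixes optimally, must its noise-stable functions be close to low-degree polynomials?*

We use a strong notion of optimal mixing. Write $\mathcal L_\mu=\sum_i(I-\mathsf P_i)$, where $\mathsf P_i$ is the conditional expectation given all spins except the $i$th. Let $\mathcal E_\mu(g)=\langle g,\mathcal L_\mu g\rangle_\mu$.

**Definition 1.1.** A distribution $\mu$ satisfies $\mathrm{LSI}(\alpha)$ if $\alpha\operatorname{Ent}_\mu(g^2)\le 2\mathcal E_\mu(g)$ for all $g$.

For Ising models with bounded degree, couplings and fields, a constant $\alpha$ gives hypercontractivity and mixing in $O(n\log n)$ steps [DS96]. It also gives the KKL and Talagrand inequalities [KLMM24]. Our main theorem shows that the answer to the question is nevertheless no, by nearly the largest possible margin.

**Theorem 1.2 (Stable functions of high degree).** *For every $\varepsilon\in(0,1/2)$ there is an $M$ such that, for all large $n$, there are an Ising model $\mu$ on $n$ spins, with degree, couplings and fields bounded by $M$, and a $\pm1$-valued function $f$ with the following properties.*

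1. *$\mu$ satisfies $\mathrm{LSI}(1/M)$.*
2. *$\operatorname{Inf}_\mu(f)\le M$, and $\operatorname{NS}_{\delta,\mu}(f)\le M\delta$ for all $\delta$.*
3. *$\langle f,e^{-t\mathcal L_\mu}p\rangle_\mu=0$ for all $t\ge0$ and all polynomials $p$ of degree at most $n^{1-\varepsilon}$.*
4. *Some monotone Boolean function $F$ has $\Pr_\mu[F\ne f]\le\varepsilon$.*

The theorem has several consequences.

- **Decay fails.** Neither the higher-degree Poincaré inequality nor the stability decay of [CGMV26] follows from optimal mixing, at any rate that grows with the degree.
- **Monotone functions need nearly linear degree.** Every $p$ of degree at most $n^{1-\varepsilon}$ has $\|F-p\|_{1,\mu}\ge\langle F-p,f\rangle_\mu\ge1-2\varepsilon$. On labels given by $f$, the zero polynomial minimizes both the $\ell_1$ and the $\ell_2$ loss. Degree $O(\sqrt n)$ suffices under the uniform distribution [BT96] and under the pinned condition [CGMV26].
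- **The power method does not help.** The features in [KM15] are obtained by running the dynamics on a starting basis. If that basis consists of low-degree polynomials, every feature is orthogonal to $f$.
- **Friedgut's theorem [Fri98] fails under the hypotheses of [KLMM24].** Every Boolean function of $n^{1-\varepsilon}$ spins agrees with $f$ with probability exactly $1/2$.

One might suspect that the model simply has too many slow eigenfunctions. Our second theorem rules this out in general. Let $\lambda_1(\mu)\le\lambda_2(\mu)\le\cdots$ be the eigenvalues of $\mathcal L_\mu$. For the uniform distribution $U$, each integer $r$ occurs $\binom nr$ times.

**Theorem 1.3 (Eigenvalues without pinnings).** *Let $\mu$ be any distribution of full support on the cube. For every $k$,*
$$\sum_{j\le k}\lambda_j(\mu)\le\sum_{j\le k}\lambda_j(U)\qquad\text{and}\qquad\lambda_k(\mu)\le4\lambda_k(U).$$
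*If $\mu$ satisfies $\mathrm{LSI}(\alpha)$, then also $\lambda_k(\mu)\ge\frac{\alpha}{18}\lambda_k(U)$.*

The upper bound in [CGMV26] has a constant that depends on the graph degree or on the interaction matrix. Theorem 1.3 removes that dependence, along with every structural assumption.

**Corollary 1.4.** *Let $\mu$ have full support and satisfy $\mathrm{LSI}(\alpha)$, and let $\delta\in(0,1)$. The eigenfunctions with eigenvalue at most $1/\delta$ span a space of dimension $n^{O(1/(\alpha\delta))}$. Every Boolean $f$ is within squared $L^2(\mu)$ distance $4\operatorname{NS}_{\delta,\mu}(f)$ of this space.*

So the eigenfunction proposal of Kanade and Mossel always gives a feature space of the right size under a log-Sobolev inequality. In our example, polynomially many eigenfunctions approximate $f$, while the $2^{\Omega(n^{1-\varepsilon})}$ monomials of lowest degree do not.

Theorem 1.2 is a lower bound for polynomial approximation, and we make no claim of computational hardness. We leave open whether such examples exist for $\mathsf{AC}^0$ targets, or on graphs of polynomial growth.

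## 2 Technical Overview

### 2.1 Where can a stable bit hide?

Take $N$ disjoint low-temperature magnets and multiply their signs. This function is stable, and it is orthogonal to every monomial that misses a magnet. However, the dynamics is slow, since reversing a magnet requires crossing an energy barrier. We need a second way to reverse each magnet that has no barrier, and that changes the product at only one location.

A gauge symmetry provides one. We place a three-dimensional torus at each node of a tree, doubling the side length at each level. We imagine a hidden bit at every vertex of every torus. The spins record two kinds of parities of these bits: the difference along each torus edge, and the sum of each bit with the corresponding bits in the children's tori. The energy penalizes local inconsistencies among the spins. Flipping one hidden bit changes boundedly many spins and costs no energy.

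Our function is the hidden bit at the root, read after error correction. The spins of the second kind at any one node form a magnet. Reversing it is equivalent to flipping all hidden bits on the path from that node to the root, so it negates the function. The degree is therefore at least the number of nodes. Yet a single spin deep in the tree almost never matters, because the decoder corrects it.

### 2.2 Mixing by coarse-graining

A domain wall in a magnet can be moved into the parent torus, where its area is four times smaller. Line defects shrink by a factor of two. A random partition breaks this contraction into bounded moves, so that every set $s$ of violated constraints admits $\Omega(|s|)$ local moves that lower its energy.

At low temperature, violations form a dilute gas of clusters. We first prove a log-Sobolev inequality for the process that deletes a cluster $\gamma$ at rate $|\gamma|$. The $\Omega(|\gamma|)$ lowering moves are exactly enough to simulate this rate by local updates.

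## 3 Further Related Work

**Learning and Boolean analysis beyond products.** Besides [KM15, CGMV26], Feng, Yang, Yu and Zhang [FYYZ26] approximate $\mathsf{AC}^0$ under locally sampleable models. Influence inequalities for dependent spins appear in [KLMM24, CCZ26]. Mixing was already known to depend on boundary conditions, for example on trees [MSW04]. We know of no earlier example separating optimal mixing from low-degree approximation.

**Gauge theories and codes.** Our model is a relative of Wegner's gauge theory [Weg71]. The idea that hyperbolic geometry permits greedy local decoding is due to Hastings [Has14]. Bergamaschi, Gheissari and Liu [BGL25] study low-temperature mixing by separating syndromes from the other degrees of freedom, and prove rapid mixing of block dynamics within a logical sector. We need a dimension-free log-Sobolev constant for single-site updates on the whole cube. Our proof uses the martingale method of Lu and Yau [LY93] and random partitions in the spirit of [Bar96]. Reducing higher-order interactions to pairwise ones by hidden spins is standard; see [BKM19].

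**Counting eigenvalues.** Heat-kernel traces were used to count small eigenvalues in [ABS15], and together with hypercontractivity in [Mil18]. Our lower bound follows that approach.

## 4 Useful Definitions

We write the cube as $\{0,1\}^n$, and $\sigma^i$ for $\sigma$ with spin $i$ flipped. An Ising model is a distribution whose logarithm is a quadratic polynomial. For Boolean $f$, let $\operatorname{Inf}_i(f)=\Pr_\mu[f(\sigma)\ne f(\sigma^i)]$ and $\operatorname{Inf}_\mu(f)=\sum_i\operatorname{Inf}_i(f)$.

Noise sensitivity is as in [CGMV26]. Let $V$ contain each coordinate independently with probability $1-\delta$, and put $f_V=\mathbb E[f\mid\sigma_V]$. Then $\operatorname{NS}_{\delta,\mu}(f)=\frac12\mathbb E_V\|f-f_V\|_{2,\mu}^2$. This is the probability that $f$ changes when the spins outside $V$ are resampled.

**Fact 4.1** (see [DS96, BGL14]).

- (a) $\operatorname{Ent}(g^2)=\mathbb E\operatorname{Ent}(g^2\mid\mathcal F)+\operatorname{Ent}(\mathbb E[g^2\mid\mathcal F])$ for every $\sigma$-field $\mathcal F$.
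- (b) A product measure with marginals in $[b,1-b]$ satisfies $\operatorname{Ent}(g^2)\le C_b\sum_i\mathbb E(g(\sigma^i)-g(\sigma))^2$.
- (c) (Rothaus) $\operatorname{Ent}((g+a)^2)\le\operatorname{Ent}(g^2)+2\mathbb Eg^2$ for all $a\in\mathbb R$.
- (d) $\mathrm{LSI}(\alpha)$ implies $\lambda_2\ge\alpha$ and $\|e^{-t\mathcal L}g\|_2\le\|g\|_{1+e^{-2\alpha t}}$.

We also use that a graph of degree at most $\Delta$ has at most $(e\Delta)^k$ connected $k$-sets containing a given vertex.

In Sections 5–7, the parameters are a branching number $B$, a depth $J$ and an inverse temperature $\beta$. Constants $C,c>0$ depend only on $B$, and $C_\beta$ may also depend on $\beta$. No constant depends on $J$.

## 5 A Gauge Theory on a Tree of Tori

All vectors in this section are over $\mathbb F_2$. We identify a vector $u$ with its support, whose size is $|u|$.

### 5.1 Coarse-Graining

On the cycle $\mathbb Z/2^j$, let edge $v$ join $v$ and $v+1$. For a vertex function $u$, an edge function $a$ and $\omega\in\{0,1\}$, define
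$$(du)(v)=u(v)+u(v+1),\qquad(ha)(v)=a(2v),$$
$$(r_\omega u)(v)=u(2v+\omega),\qquad(r_\omega a)(v)=a(2v+\omega)+a(2v+\omega+1),$$
and $da=hu=0$. Here $du$ is an edge function, $ha$ is a vertex function, and $r_\omega$ preserves the type. Both $r_\omega$ and $h$ map to the cycle of half the length. Direct substitution gives
$$dr_\omega=r_\omega d,\qquad dh+hd=r_0+r_1.\tag{1}$$

A *$q$-cell* of the torus $(\mathbb Z/2^j)^3$ is a product of $q$ edges and $3-q$ vertices. On the torus, let $d$ be the sum of the three one-dimensional operators. For $\omega\in\{0,1\}^3$, let
$$R_\omega=r_{\omega_1}\otimes r_{\omega_2}\otimes r_{\omega_3},$$
$$H_\omega=\omega_1\,h\otimes r_0\otimes r_0+\omega_2\,r_{\omega_1}\otimes h\otimes r_0+\omega_3\,r_{\omega_1}\otimes r_{\omega_2}\otimes h.$$

Take the complete $B$-ary tree of depth $J$, and attach a copy of $(\mathbb Z/2^j)^3$ to each node of depth $j$. Let $Y^q$ be the space of functions on the $q$-cells of all these tori, with $Y^q=0$ unless $0\le q\le3$. The map $d$ acts within each torus. The maps $R_\omega$ and $H_\omega$ send each torus to its parent's torus, adding the contributions of siblings, and they vanish on the root torus. Write $R=R_{(0,0,0)}$.

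**Lemma 5.1.** *We have $d^2=0$, $dR_\omega=R_\omega d$ and $dH_\omega+H_\omega d=R+R_\omega$. For $u\in Y^q$ and uniform $\omega$,*
$$|R_\omega u|\le|u|,\qquad|H_\omega u|\le q|u|,\qquad\mathbb E_\omega|R_\omega u|\le2^{q-3}|u|.$$

*Proof.* The identities follow from (1), since cross terms cancel in characteristic two and the last sum telescopes. For the bounds it suffices to treat one cell. The map $R_\omega$ sends it to a single cell if its $3-q$ vertex coordinates have the parities prescribed by $\omega$, and to zero otherwise. At most $q$ terms of $H_\omega$ are nonzero on it, and each gives one cell. ∎

A *site* is a pair $(t,v)$ of a node and a point of its torus. Each cell is located at the site given by its three indices. We join $(t,v)$ to $(t,v')$ if $v-v'\in\{-1,0,1\}^3$, and to $(\mathrm{parent}(t),v')$ if $\lfloor v/2\rfloor-v'\in\{0,1\}^3$. This graph has degree at most $C$, and distances refer to it unless stated otherwise. Each of $d,R_\omega,H_\omega$ moves a cell by distance at most one.

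### 5.2 The Code

Let $X^q=Y^q\oplus Y^{q-1}$, and define $\partial:X^q\to X^{q+1}$ by
$$\partial(u,w)=(du,\ u+Ru+dw).$$
This is the mapping cone of $I+R$.

**Lemma 5.2.** *In every degree $\ker\partial=\operatorname{im}\partial$. In particular, $\partial$ is injective on $X^0=Y^0$.*

*Proof.* Since $d$ commutes with $R$, we have $\partial^2=0$. Since $R$ is nilpotent, $I+R$ is invertible. If $\partial(u,w)=0$, then $u=(I+R)^{-1}dw$, so $(u,w)=\partial((I+R)^{-1}w,0)$. ∎

The main spins of our model are the coordinates of $x\in X^1$. The coordinates of $X^2$ are *checks*, and $\partial x$ is the *syndrome* of $x$. Let $\mathcal S\subseteq X^2$ be the space of syndromes. We give $s=(\phi,\psi)\in X^2$ the weight
$$\operatorname{wt}(s)=16|\phi|+|\psi|.$$

A *codeword* is a $z\in X^1$ with $\partial z=0$. It equals $\partial\tau$ for a unique $\tau\in Y^0$. Let $\ell(z)$ be the value of $\tau$ at the single vertex of the root torus. The map $\ell$ is linear, and we call $z$ *odd* if $\ell(z)=1$.

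**Lemma 5.3.**

- (a) *For each node $t$, the vector $z_t=(0,\mathbf 1_t)$ is an odd codeword, where $\mathbf 1_t$ indicates all vertices of the torus at $t$.*
- (b) *Every odd codeword $z$ contains a coordinate of depth at most $1+\log_8|z|$.*

*Proof.* For (a), let $\tau$ be the sum of $\mathbf 1_{t'}$ over $t$ and its ancestors. Then $d\tau=0$ and $\tau+R\tau=\mathbf 1_t$.

For (b), write $z=\partial\tau=(a,b)$, so that $a=d\tau$ and $b=\tau+R\tau$. Lemma 5.1 gives $\tau=R_\omega\tau+b+H_\omega a$. Let a subscript $j$ denote restriction to depth $j$. Averaging over $\omega$,
$$|\tau_j|\le\tfrac18|\tau_{j+1}|+|b_j|+|a_{j+1}|.$$
Iterating gives $1=|\tau_0|\le8\sum_j8^{-j}|z_j|$, which implies the claim. ∎

### 5.3 Every Syndrome Has Many Descent Directions

**Proposition 5.4.** *There are $D_0\ge2$ and $c>0$, depending only on $B$, with the following property. Call a nonzero $m\in X^1$ of diameter at most $D_0$ a* move. *Then for every $s\in\mathcal S$, at least $c|s|$ moves satisfy $\operatorname{wt}(s+\partial m)\le\operatorname{wt}(s)-1$.*

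*Proof.* We first contract $s$ globally, and then cut the contraction into bounded pieces.

*Step 1: contraction.* Let $s=(\phi,\psi)$. Since $\partial s=0$, we have $d\phi=0$ and $d\psi=\phi+R\phi$. Put
$$a=\psi+H_\omega\phi,\qquad\xi=(a,H_\omega a)\in X^1.$$
By Lemma 5.1, $da=\phi+R_\omega\phi$. So the first component of $s+\partial\xi$ is $R_\omega\phi$. The second is
$$\psi+a+Ra+dH_\omega a=H_\omega\phi+H_\omega da+R_\omega a=R_\omega\psi+(H_\omega R_\omega+R_\omega H_\omega)\phi.$$
Therefore
$$\mathbb E_\omega\operatorname{wt}(s+\partial\xi)\le8|\phi|+\tfrac14|\psi|+4|\phi|\le\tfrac34\operatorname{wt}(s).$$
Fix an $\omega$ achieving this bound. Note that $\xi$ lies within distance two of $s$.

*Step 2: a random partition.* Let $L$ be a large integer. Choose $i\in\mathbb Z/L$ and $\theta\in(\mathbb R/\mathbb Z)^3$ uniformly. For a site $(t,v)$ of depth $j$, let $j^*$ be the largest integer at most $j$ that is congruent to $i$ modulo $L$. Label the site by three items:

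- the integer $j^*$;
- the ancestor of $t$ at depth $\max(j^*,0)$;
- the dyadic cube of side $\min(1,2^{L-j^*})$ containing $2^{-j}v+\theta$.

Sites with equal labels form a *piece*. Two sites in one piece reach the torus of the labeling ancestor in fewer than $L$ steps each, and are then within distance $2^L+2$. So pieces have diameter at most $D_0:=2L+2^L+2$.

Consider two neighboring sites, the deeper one having depth $j$. They get different values of $j^*$ with probability at most $1/L$. Their rescaled positions differ by at most $3\cdot2^{-j}$ in each coordinate. Hence they lie in different pieces with probability at most $\eta_L:=1/L+9\cdot2^{-L}$.

*Step 3: localization.* Let $\xi_Q$ be the restriction of $\xi$ to a piece $Q$. We compare
$$\Sigma=\sum_Q\big(\operatorname{wt}(s+\partial\xi_Q)-\operatorname{wt}(s)\big)\qquad\text{with}\qquad\operatorname{wt}(s+\partial\xi)-\operatorname{wt}(s)$$
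one check at a time. A check contributes equally to both unless it reads coordinates of $\xi$ from two different pieces. Such a check lies within distance three of $s$, and the partition cuts the unit ball around it. Its two contributions differ by at most $C$. Thus
$$\mathbb E\Sigma\le-\tfrac14\operatorname{wt}(s)+C\eta_L|s|,$$
where $C$ does not depend on $L$.

Fix $L$ with $C\eta_L\le1/8$. Some partition then has $\Sigma\le-|s|/8$. Each term of $\Sigma$ is an integer bounded in terms of $B$, so at least $c|s|$ terms are negative. The corresponding $\xi_Q$ are distinct moves. ∎

### 5.4 The Ising Model

We want $x$ to have the law $\nu(x)\propto e^{-\beta\operatorname{wt}(\partial x)}$ using only pairwise interactions, so we add auxiliary spins.

For each check $p$ that reads at least one spin, let $x_p$ be the vector of spins that it reads. Let $u_p$ be $e^{16\beta}$ or $e^\beta$, according to the weight of $p$. Add a spin $y_{p,\zeta}$ for each even-parity vector $\zeta$ of the same length as $x_p$. Also add a noisy negation $\bar x_i$ of each $x_i$, which we will use for monotonicity. Define
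$$\mu(x,\bar x,y)\propto\prod_ie^{-\beta\mathbf 1\{\bar x_i=x_i\}}\prod_{p,\zeta}\Big(u_p\,\theta_p^{|x_p+\zeta|}\Big)^{y_{p,\zeta}}.$$

Summing over the spins $y_{p,\zeta}$ gives $\prod_\zeta(1+u_p\theta_p^{|x_p+\zeta|})$, which depends only on the parity of $x_p$. The ratio of its even value to its odd value is $1+u_p$ at $\theta_p=0$ and is $1$ at $\theta_p=1$. Choose $\theta_p\in(0,1)$ to make the ratio $u_p$, making the same choice for checks of the same length and weight. Then $x$ has law $\nu$.

Since $|x_p+\zeta|$ is affine in the bits of $x$, the distribution $\mu$ is an Ising model. Its degree, couplings and fields are at most $C_\beta$, and it has at most $C(8B)^J$ spins. Given $x$, the auxiliary spins are independent, and each depends on boundedly many coordinates of $x$.

## 6 The Log-Sobolev Inequality

**Theorem 6.1.** *If $\beta$ is large enough in terms of $B$, then $\mu$ satisfies $\mathrm{LSI}(1/C_\beta)$.*

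Most of the work concerns the law $\pi(s)\propto e^{-\beta\operatorname{wt}(s)}$ of the syndrome.

Call two coordinates of $X^q$ *adjacent* if their sites are within distance two. Let $N[\cdot]$ denote the closed neighborhood for this relation, and let $\Delta$ bound its size for one coordinate. Different connected components of a vector have disjoint images under $\partial$. So components of syndromes are syndromes, and components of codewords are codewords.

A *polymer* is a nonzero connected syndrome $\gamma$. Its activity is $w_\gamma=e^{-\beta\operatorname{wt}(\gamma)}\le e^{-\beta|\gamma|}$. By counting connected sets, for each fixed $A$,
$$\sup_p\sum_{\gamma\ni p}w_\gamma\,A^{|\gamma|}e^{\beta|\gamma|/2}\longrightarrow0\quad\text{as }\beta\to\infty,\text{ uniformly in }J.\tag{2}$$

Let $\gamma_p(s)$ be the component of $s$ containing $p$, which is empty if $p\notin s$. For $g:\mathcal S\to\mathbb R$, define
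$$\nabla_pg(s)=g(s)-g(s+\gamma_p(s)),\qquad\mathcal D(g)=\sum_p\mathbb E_\pi(\nabla_pg)^2.$$
Thus $\mathcal D$ counts the deletion of each component $\gamma$ exactly $|\gamma|$ times.

### 6.1 Deleting Whole Polymers

For a set $\Lambda$ of checks, let $\pi_\Lambda$ be $\pi$ conditioned on $s\subseteq\Lambda$. Write $Z_\Lambda$ for its partition function and $\|\cdot\|_\Lambda$ for its $L^2$ norm. For $p\in\Lambda$ and large $\beta$,
$$Z_\Lambda=Z_{\Lambda-p}+\sum_{p\in\gamma\subseteq\Lambda}w_\gamma Z_{\Lambda\setminus N[\gamma]}\le2Z_{\Lambda-p}.$$
It follows that
$$\pi_{\Lambda'}\le2^{|\Lambda\setminus\Lambda'|}\pi_\Lambda\qquad\text{for }\Lambda'\subseteq\Lambda.\tag{3}$$

For a polymer with $p\in\gamma\subseteq\Lambda$, put
$$P_\gamma=\pi_\Lambda(\gamma_p=\gamma)=w_\gamma\frac{Z_{\Lambda\setminus N[\gamma]}}{Z_\Lambda},\qquad g_\gamma=\|g(\gamma+\cdot)\|_{\Lambda\setminus N[\gamma]},\qquad g_\emptyset=\|g\|_{\Lambda-p}.$$
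Then $g_\gamma^2$ and $g_\emptyset^2$ are the conditional expectations of $g^2$ given $\gamma_p$. Also $2^{-\Delta|\gamma|}w_\gamma\le P_\gamma\le w_\gamma$. With $\operatorname{dist}$ denoting distance in the adjacency graph of checks, let
$$W(\Lambda,p)=\sum_q(2\Delta)^{-\operatorname{dist}(p,q)}\|\nabla_qg\|_\Lambda^2.$$

**Lemma 6.2.** *For large $\beta$ and all $g$, $\Lambda$ and $p\in\Lambda$,*
$$\big(\|g\|_\Lambda-\|g\|_{\Lambda-p}\big)^2\le4W(\Lambda,p),\tag{4}$$
$$\sum_\gamma|\gamma|P_\gamma(g_\gamma-g_\emptyset)^2\le2\,\mathbb E_{\pi_\Lambda}\big[|\gamma_p|(\nabla_pg)^2\big]+2W(\Lambda,p).\tag{5}$$

*Proof.* We induct on $|\Lambda|$. By the triangle inequality, $|g_\gamma-g_\emptyset|\le a_\gamma+b_\gamma$, where
$$a_\gamma=\|g(\gamma+\cdot)-g\|_{\Lambda\setminus N[\gamma]},\qquad b_\gamma=\big|\|g\|_{\Lambda\setminus N[\gamma]}-\|g\|_{\Lambda-p}\big|.$$
The first term satisfies $P_\gamma a_\gamma^2=\mathbb E_{\pi_\Lambda}[\mathbf 1\{\gamma_p=\gamma\}(\nabla_pg)^2]$.

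For the second, let $k=|\gamma|$. Pass from $\Lambda-p$ to $\Lambda\setminus N[\gamma]$ by removing at most $\Delta k$ checks, one at a time. Each step removes some $p'$ with $\operatorname{dist}(p,p')\le k$ from some $\Lambda'\subsetneq\Lambda$. By (3),
$$W(\Lambda',p')\le(2\Delta)^k2^{\Delta k}W(\Lambda,p).$$
The inductive hypothesis (4) gives $b_\gamma^2\le4(\Delta k)^2(2\Delta)^k2^{\Delta k}W(\Lambda,p)$. By (2), for large $\beta$,
$$\sum_\gamma|\gamma|P_\gamma b_\gamma^2\le W(\Lambda,p).$$
This proves (5). Finally, the triangle inequality for the law of $\gamma_p$ gives
$$(\|g\|_\Lambda-g_\emptyset)^2\le\sum_\gamma P_\gamma(g_\gamma-g_\emptyset)^2\le2\|\nabla_pg\|_\Lambda^2+2W(\Lambda,p)\le4W(\Lambda,p).\qquad∎$$

**Proposition 6.3.** *For large $\beta$, $\operatorname{Ent}_\pi(g^2)\le C_\beta\mathcal D(g)$.*

*Proof.* On a finite probability space with masses $P_i$, any function $v$ has $v_i^2\le\mathbb Ev^2/P_i$. Hence $\operatorname{Ent}(v^2)\le\sum_iP_iv_i^2\log(1/P_i)$. Apply this to $v_\gamma=g_\gamma-g_\emptyset$, which vanishes at $\emptyset$, and note that $\log(1/P_\gamma)\le C_\beta|\gamma|$. Fact 4.1(c) and (5) give
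$$\operatorname{Ent}_{\pi_\Lambda}\big(\mathbb E[g^2\mid\gamma_p]\big)\le C_\beta\Big(\mathbb E_{\pi_\Lambda}\big[|\gamma_p|(\nabla_pg)^2\big]+W(\Lambda,p)\Big).\tag{6}$$

Now order the checks and reveal $\gamma_p(s)$ for each $p$ in turn. Before step $p$, let $\bar s$ be the union of the components found so far. Let $\Lambda$ consist of the unexamined checks outside $N[\bar s]$. Conditionally, $s+\bar s$ has law $\pi_\Lambda$.

If $p\notin\Lambda$, the step reveals nothing. Otherwise, apply (6) to $g(\bar s+\cdot)$. Its gradients agree with those of $g$ at checks in $\Lambda$ and vanish at the others.

Sum over the steps using Fact 4.1(a). Each component is discovered once, so the first terms of (6) sum in expectation to $\mathcal D(g)$. The second terms sum to at most $2\mathcal D(g)$, because $\sum_p(2\Delta)^{-\operatorname{dist}(p,q)}\le2$. ∎

### 6.2 From Polymers to Bounded Moves

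**Proposition 6.4.** *For large $\beta$, $\mathcal D(g)\le C\sum_m\mathbb E_\pi(g(s+\partial m)-g(s))^2$, where the sum is over moves.*

*Proof.* Let $U_m=N[\partial m]$. Each $U_m$ has size at most $C$, and each check lies in at most $C$ of these sets. Let $s^{(m)}$ be $s$ with all components meeting $U_m$ deleted, and put $\Gamma_m(s)=g(s)-g(s^{(m)})$. The components that avoid $U_m$ are the same for $s$ and $s+\partial m$, so
$$(s+\partial m)^{(m)}=s^{(m)}.\tag{7}$$

The map $s\mapsto s+\gamma_p(s)$ pushes $\pi$ forward to a measure at most $(1+\sum_{\gamma\ni p}w_\gamma)\pi\le2\pi$. The map $s\mapsto s^{(m)}$ is the composition of these maps over $p\in U_m$. Telescoping and Cauchy–Schwarz give
$$\sum_m\mathbb E_\pi\Gamma_m^2\le C\,\mathcal D(g),\tag{8}$$
with $C$ independent of $\beta$.

Let $\gamma$ be a component of $s$. By Proposition 5.4, at least $c|\gamma|$ moves $m$ lower $\operatorname{wt}(\gamma)$. For each of them $\partial m$ meets $\gamma$, so $(s+\gamma)^{(m)}=s^{(m)}$. Together with (7), this gives
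$$g(s)-g(s+\gamma)=\big[g(s)-g(s+\partial m)\big]+\Gamma_m(s+\partial m)-\Gamma_m(s+\gamma).\tag{9}$$

The last two terms are evaluated at syndromes much more likely than $s$. Indeed,
$$\operatorname{wt}(s+\partial m)\le\operatorname{wt}(s+\gamma)+\operatorname{wt}(\gamma+\partial m)\le\operatorname{wt}(s)-1.$$
So $\pi(s)\le e^{-\beta}\pi(s+\partial m)$, and also $\pi(s)=w_\gamma\pi(s+\gamma)$.

Square (9), multiply by $\pi(s)$, and sum over all such triples $(s,\gamma,m)$. For fixed $s$ and $m$, at most $|U_m|$ components occur. We obtain
$$c\,\mathcal D(g)\le C\sum_m\mathbb E_\pi\big(g(s+\partial m)-g(s)\big)^2+C\Big(e^{-\beta}+\sup_p\sum_{\gamma\ni p}w_\gamma\Big)\sum_m\mathbb E_\pi\Gamma_m^2.$$
By (2) and (8), the last term is at most $\frac c2\mathcal D(g)$ for large $\beta$. ∎

### 6.3 From Syndromes to Spins

*Proof of Theorem 6.1.* Let $\Phi$ be a function of all the spins. Put
$$G(x)=\mathbb E[\Phi^2\mid x]^{1/2},\qquad g(s)=\mathbb E[G^2\mid\partial x=s]^{1/2}.$$
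By Fact 4.1(a),
$$\operatorname{Ent}_\mu(\Phi^2)=\mathbb E\operatorname{Ent}(\Phi^2\mid x)+\mathbb E\operatorname{Ent}(G^2\mid s)+\operatorname{Ent}_\pi(g^2).$$
Flipping one spin changes $\mu$ by a factor of at most $C_\beta$. So $\mathcal E_\mu(\Phi)$ is comparable to $\sum_i\mathbb E(\Phi(\sigma^i)-\Phi(\sigma))^2$. The first term is then at most $C_\beta\mathcal E_\mu(\Phi)$ by Fact 4.1(b).

We bound the other two terms by $C_\beta\sum_m\mathbb E_\nu(G(x+m)-G(x))^2$. Given $s$, we have $x=x_0+\partial\tau$ for a fixed $x_0$ and a uniform $\tau$. Flipping one bit of $\tau$ adds a move to $x$, so Fact 4.1(b) handles the second term. For the third, translation by $m$ maps the fiber over $s$ bijectively to the fiber over $s+\partial m$. Hence
$$\big(g(s+\partial m)-g(s)\big)^2\le\mathbb E\big[(G(x+m)-G(x))^2\mid s\big],$$
and Propositions 6.3 and 6.4 apply.

Finally, couple the auxiliary spins given $x$ and given $x+m$ so that they differ only at spins interacting with $m$. Let $S_m$ be the bounded set consisting of $m$ and these spins. By the triangle inequality,
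$$\mathbb E_\nu\big(G(x+m)-G(x)\big)^2\le\sum_{T\subseteq S_m}\mathbb E_\mu\big(\Phi(\sigma+\mathbf 1_T)-\Phi(\sigma)\big)^2\le C_\beta\sum_{i\in S_m}\mathbb E_\mu\big(\Phi(\sigma^i)-\Phi(\sigma)\big)^2.$$
The last step flips the spins of $T$ one at a time. Each spin lies in boundedly many sets $S_m$, so summing over $m$ completes the proof. ∎

## 7 A Stable Function of High Degree

For each polymer $\gamma$, apply lowering moves until the syndrome vanishes, and let $D(\gamma)$ be their sum. There are at most $16|\gamma|$ moves, and each has $\partial m$ meeting the current syndrome. Thus $\partial D(\gamma)=\gamma$, and
$$|D(\gamma)|\le C|\gamma|,\qquad D(\gamma)\text{ lies within distance }C|\gamma|\text{ of }\gamma.\tag{10}$$
Let $D(s)$ be the sum of $D(\gamma)$ over the components of $s$. Then $x+D(\partial x)$ is a codeword, and we define
$$f(x,\bar x,y)=(-1)^{\ell(x+D(\partial x))}.$$

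We will use the following Peierls bound. For any function $\vartheta\ge0$ on polymers,
$$\mathbb E_\pi\exp\Big(\sum_{\gamma\text{ component of }s}\vartheta(\gamma)\Big)\le\exp\Big(\sum_{\gamma:\,\vartheta(\gamma)>0}w_\gamma e^{\vartheta(\gamma)}\Big).\tag{11}$$
To see this, note that distinct polymers $\gamma_1,\dots,\gamma_k$ are all components with probability at most $\prod_iw_{\gamma_i}$, since deleting them is injective. Now expand $\prod_\gamma\big(1+(e^{\vartheta(\gamma)}-1)\mathbf 1\{\gamma\text{ is a component}\}\big)$.

### 7.1 Degree

**Lemma 7.1.** *If $\deg p$ is less than the number of tree nodes, then $f$ is orthogonal to $e^{-u\mathcal L_\mu}p$ for all $u\ge0$.*

*Proof.* For a node $t$, let $\Theta_t$ add $z_t$ to both $x$ and $\bar x$, and move each spin $y_{q,\zeta}$ to position $(q,\zeta+(z_t)_q)$. This is well defined because $(z_t)_q$ has even parity for every check $q$. The map $\Theta_t$ flips and permutes coordinates and preserves $\mu$, so it commutes with $\mathcal L_\mu$. It preserves the syndrome, so Lemma 5.3(a) gives $f\circ\Theta_t=-f$.

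Only checks located at node $t$ read coordinates of $z_t$. Hence the maps $\Theta_t$ act on disjoint sets of spins, and each monomial $\chi$ of $p$ is fixed by some $\Theta_t$. That map also fixes $e^{-u\mathcal L_\mu}\chi$, which is therefore orthogonal to $f$. ∎

### 7.2 Stability

**Lemma 7.2.** *For large $\beta$, $\operatorname{Inf}_\mu(f)\le C_\beta$ and $\operatorname{NS}_{\delta,\mu}(f)\le C_\beta\delta$.*

*Proof.* Auxiliary spins have no influence. Let $i$ be a coordinate of $x$ of depth $j$, and let $m$ be the move that flips it. Let $\kappa$ be the total size of the components of $s=\partial x$ that meet $U_m$. By (11) and (2), $\mathbb Ee^{\beta\kappa/2}\le e$.

The flip changes $f$ exactly when the codeword
$$z=m+D(s)+D(s+\partial m)$$
is odd. By (7), the components that avoid $U_m$ cancel from this sum. The remaining components of $s+\partial m$ have total size at most $\kappa+C$. So by (10), $z$ has size at most $C(\kappa+1)$ and lies within distance $C(\kappa+1)$ of $i$. If $z$ is odd, Lemma 5.3(b) forces $j\le C(\kappa+1)$. There are $4(8B)^j$ coordinates of depth $j$, so for large $\beta$,
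$$\operatorname{Inf}_\mu(f)\le\sum_{j\ge0}4(8B)^j\,e^{1-\beta(j/C-1)/2}\le C_\beta.$$

For noise sensitivity, split the erased set into its connected components in the Ising graph. By the Markov property we may resample them one at a time, and each resampling preserves $\mu$. Resampling a set $S$ changes $f$ with probability at most
$$\sum_{T\subseteq S}\Pr[f(\sigma+\mathbf 1_T)\ne f(\sigma)]\le C_\beta^{|S|}\sum_{i\in S}\operatorname{Inf}_i(f).$$
A connected set $S$ is erased with probability $\delta^{|S|}$. Counting connected sets gives
$$\operatorname{NS}_{\delta,\mu}(f)\le\operatorname{Inf}_\mu(f)\sum_{k\ge1}(C_\beta\delta)^k.$$
This proves the claim for $\delta\le1/(2C_\beta)$. For larger $\delta$ it is trivial. ∎

### 7.3 Monotonicity

**Lemma 7.3.** *If $\beta$ is large enough in terms of $B$ and $\varepsilon$, then $f$ agrees with a monotone function with probability at least $1-\varepsilon$.*

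*Proof.* Call a coordinate $i$ of $X^1$ *damaged* if $\bar x_i=x_i$, or if $i\in D(\gamma)$ for some component $\gamma$ of $\partial x$. Call a configuration *typical* if fewer than half the coordinates of each connected odd codeword are damaged.

We claim that $f(\sigma)=f(\sigma')$ whenever $\sigma\le\sigma'$ are both typical. Suppose not. Then
$$z=x+x'+D(\partial x)+D(\partial x')$$
is an odd codeword. If $x_i\ne x_i'$, then $x_i=0$ and $x_i'=1$. Since $\bar x_i\le\bar x_i'$, either $\bar x_i=x_i$ or $\bar x_i'=x_i'$. So every coordinate of $z$ is damaged in $\sigma$ or in $\sigma'$. Some connected component of $z$ is odd, and at least half of it is damaged in one of the two configurations. This is a contradiction.

Define $F(\sigma)=1$ if some typical $\sigma'\le\sigma$ has $f(\sigma')=1$, and $F(\sigma)=-1$ otherwise. This function is monotone, and by the claim it equals $f$ on typical configurations.

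It remains to show that most configurations are typical. By Lemma 5.3(b), there are at most $C^k$ connected odd codewords of size $k$. Fix one, $z$, and a constant $A>0$. Apply (11) with $\vartheta(\gamma)=A|z\cap D(\gamma)|$. By (10), at most $kC^l$ polymers of size $l$ have $\vartheta>0$, and each has $\vartheta\le ACl$. So the right side of (11) is at most $e^k$ once $\beta$ is large in terms of $A$ and $B$.

The events $\bar x_i=x_i$ are independent of $x$ and of each other, and each has probability at most $e^{-\beta}$. They contribute a further factor $(1+e^{A-\beta})^k\le e^k$. By Markov's inequality and a union bound,
$$\Pr[\sigma\text{ is not typical}]\le\sum_{k\ge1}C^ke^{2k-Ak/2}.$$
This is at most $\varepsilon$ for a suitable $A$. ∎

*Proof of Theorem 1.2.* Choose $B$ with $B>(8B)^{1-\varepsilon}$, and then choose $\beta$ large. Given $n$, take the largest $J$ for which the model has at most $n$ spins, and pad it with independent uniform spins. These can be treated as auxiliary spins throughout. Since $n\le C(8B)^J$, the number of tree nodes is at least $B^J>n^{1-\varepsilon}$ for large $n$. The four claims are Theorem 6.1 and Lemmas 7.2, 7.1 and 7.3. ∎

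## 8 Eigenstructure without Pinnings

For the upper bound, we show that low-degree polynomials have low energy on average under every distribution.

*Proof of Theorem 1.3, upper bounds.* Let $\mathcal A$ consist of the first $k$ subsets of $[n]$ in order of size. Let $\Pi$ be the $\mu$-orthogonal projection onto the span of the corresponding monomials. This span has dimension $k$ because $\mu$ has full support.

The orthogonal projection $I-\mathsf P_i$ kills every monomial that avoids $i$. Thus $\Pi(I-\mathsf P_i)\Pi$ has eigenvalues in $[0,1]$ and rank at most $\#\{S\in\mathcal A:i\in S\}$. By Ky Fan's minimum principle,
$$\sum_{j\le k}\lambda_j(\mu)\le\operatorname{Tr}(\Pi\mathcal L_\mu\Pi)\le\sum_{S\in\mathcal A}|S|=\sum_{j\le k}\lambda_j(U).$$

Now let $r=\lambda_k(U)\ge1$. If $n\le3r+1$, then $\lambda_k(\mu)\le n\le4r$. Otherwise $\binom n{j+1}\ge2\binom nj$ for all $j\le r$, so $\lambda_{2k}(U)\le r+1$. Hence
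$$k\lambda_k(\mu)\le\sum_{j\le2k}\lambda_j(\mu)\le2k(r+1)\le4kr.\qquad∎$$

*Proof of Theorem 1.3, lower bound.* Put $\rho=e^{-2\alpha t}$. Applying Fact 4.1(d) to the indicator of a point $\sigma$ gives
$$e^{-2t\mathcal L_\mu}(\sigma,\sigma)\le\mu(\sigma)^{(1-\rho)/(1+\rho)}.$$
Summing over $\sigma$ and using concavity,
$$k\,\rho^{\lambda_k(\mu)/\alpha}\le\operatorname{Tr}e^{-2t\mathcal L_\mu}\le4^{\rho n}.$$

Let $r=\lambda_k(U)$. The case $r\le1$ follows from $\lambda_2\ge\alpha$. For $r\ge2$, put $j=\lfloor r/2\rfloor\ge r/3$ and $u=n/j\ge2$. Then $k\ge\binom nj\ge u^j$. Taking $\rho=u^{-3}$ gives $4^{\rho n}\le2^{j/2}\le u^{j/2}$. Therefore $3\lambda_k(\mu)/\alpha\ge j/2$, and so $\lambda_k(\mu)\ge\alpha r/18$. ∎

*Proof of Corollary 1.4.* By Theorem 1.3, the dimension is at most $\sum_{r\le18/(\alpha\delta)}\binom nr$.

Let $g=\mathbb E_Vf_V$, and let $g_i=\mathbb E_V[f_V\mid i\notin V]$, which does not depend on spin $i$. For fixed $\sigma$, the covariance over $V$ of $f_V(\sigma)$ with $\mathbf 1\{i\notin V\}$ is $\delta(g_i-g)(\sigma)$. These indicators are independent, so Bessel's inequality gives
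$$\delta\sum_i(g_i-g)^2\le\operatorname{Var}_V(f_V).$$
Since $\mathcal E_\mu(g)\le\sum_i\|g-g_i\|_{2,\mu}^2$, we obtain
$$\|f-g\|_{2,\mu}^2+\delta\,\mathcal E_\mu(g)\le\mathbb E_V\|f-f_V\|_{2,\mu}^2=2\operatorname{NS}_{\delta,\mu}(f).$$
The projection of $f$ onto eigenvalues above $1/\delta$ has norm at most $\|f-g\|_{2,\mu}+\sqrt{\delta\mathcal E_\mu(g)}$. Its squared norm is therefore at most $4\operatorname{NS}_{\delta,\mu}(f)$. ∎
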